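# IDENTIFICATION AND ESTIMATION UNDER MIDDLE-CENSORING WITH AN INFORMATIVE ONSET

Claude

*Autonomous unpublished manuscript*

A lifetime is middle-censored if it is hidden whenever it falls in a random gap, the gap being recorded only in that case. We let the onset of the gap depend on the lifetime in an arbitrary way. Its length is assumed independent of both, with an unknown continuous law whose support is an interval starting at zero. Provided arbitrarily short censoring intervals occur, we find all models that produce a given law of the data, obtain a necessary and sufficient condition for the lifetime distribution to be identifiable, and give an estimator that is strongly consistent whenever this condition holds. It holds, whatever the dependence, if the lifetime is bounded and living subjects can begin a gap arbitrarily close to the bound. We also construct an explicit confidence band that is valid at every sample size, with or without identifiability. For bounded lifetimes, under density and hazard bounds, if such onsets fall within $u$ of the bound with probability at least of order $u^\gamma$, the band has expected width $O(n^{-1/\max(3,\gamma+1)}\log n)$. This is the minimax rate up to the logarithm.

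*Keywords:* Survival function; Middle-censoring; Dependent censoring; Identifiability; Confidence band; Minimax rate

*AMS 2020 Subject Classifications:* Primary: 62N01, 62G05; Secondary: 62G15, 62G20

## 1 INTRODUCTION

Most nonparametric estimators of a lifetime distribution from incomplete data, beginning with that of Kaplan and Meier (1958), assume that the moment at which a subject is lost from view says nothing about the lifetime. In medical follow-up and in reliability this is often doubtful. Patients leave a study because they are getting worse, and equipment is taken off a monitor because it has begun to misbehave.

For right-censored data the assumption cannot simply be dropped. Tsiatis (1975) showed that the lifetime distribution is then not identifiable, and Peterson (1976) gave the wide bounds that remain. Identifiability has been restored by specifying the copula (Zheng and Klein, 1995), by making the copula and the margins parametric (Czado and Van Keilegom, 2023), by using covariates (Heckman and Honoré, 1989; Tedesco, 2026), or by tracing some of the lost subjects (Frangakis and Rubin, 2001). For general interval-censored data, Oller, Gómez and Calle (2007) show that identifiability is lost when their constant-sum condition is removed.

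Jammalamadaka and Mangalam (2003) introduced middle-censoring, where a lifetime that falls in a random interval is replaced by that interval. They took the interval independent of the lifetime, and proved consistency of the self-consistent estimator (SCE) when one end of the interval is fixed. Further large sample results under independence are due to Yu, Li and Wong (2000), for a related scheme, and to Jammalamadaka and Iyer (2004). Dependence has been studied in parametric models, for instance by Davarzani, Parsian and Peeters (2015).

In this paper we show that under middle-censoring the time of departure can be arbitrarily informative. We assume that the length of the absence is independent of its onset and of the lifetime, with an unknown continuous law supported on an interval starting at zero. The data are the usual ones, so nothing is recorded about a gap that did not hide the event. Provided arbitrarily short censoring intervals occur, the only ambiguity is of one explicit kind, which we call a "grace period". A tail condition on the data excludes it. In particular, a bounded lifetime is identifiable as soon as living subjects can leave arbitrarily close to the bound. We know of no earlier identification result for these data that leaves the joint law of lifetime and onset unspecified.

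Such a model is natural when the subject decides when to leave and circumstances decide when contact resumes. A patient may move away for reasons of health and be found again after an administrative delay. A failing machine may knock out its own sensor, which then waits for repair. Our model and that of Jammalamadaka and Mangalam are not nested, since they allow the length to depend on the onset or to be constant. Both contain the mutually independent case used in their main simulation. Some restriction on the length is unavoidable: if it could depend freely on the onset, any data could be explained by placing each censored lifetime at the start of its gap.

Some of the ideas we use have close relatives. If the law of the length were known, the return would act as an inspection of the residual life, and the problem would be of current status type (Groeneboom and Wellner, 1992; van der Laan and Robins, 1998). The difficulty here is that lengths are seen only through a selection that depends on the unknown joint law. Reading a distribution from a region where selection is absent is familiar from truncated data (Woodroofe, 1985; see also Hoshino, Otsu and Toyabe, 2026). Removing a largest common component to obtain a canonical model is borrowed from mixture proportion estimation (Blanchard, Lee and Scott, 2010).

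In Section 2 we describe all models with a given data law and characterize identifiability. In Section 3 we give a consistent estimator and a confidence band, and determine the minimax rate for bounded lifetimes up to a logarithm. Section 4 contains examples, including one in which the SCE is inconsistent.

## 2 IDENTIFIABILITY AND THE IRREDUCIBLE MODEL

Let $X$ be the lifetime, with distribution function $F$ on the line. Let $L\in(-\infty,\infty]$ be the onset of the gap, where $L=\infty$ means that there is no gap, and let $W>0$ be its length. With $\delta=I[X\notin[L,L+W)]$, we observe $n$ independent copies of

$$Z=X\quad\text{if }\delta=1,\qquad\qquad Z=(L,W)\quad\text{if }\delta=0.$$

Including the left end of the gap makes no difference when $\Pr(X=L)=0$. We use the same letter for a distribution function and its measure, write $\bar H=1-H$, and write $|\cdot|$ for total mass. The joint law of $(X,L)$ is arbitrary. Our basic assumption is the following.

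**(A1)** $W$ is independent of $(X,L)$. Its distribution function $H$ is continuous, and is strictly increasing on $[0,w^*)$, where $w^*=\sup\{w:H(w)<1\}\le\infty$.

Put $Y=X-L$. Censoring is possible only on the event $\{0\le Y<w^*\}$. Let $\mu$ be the law of $(L,Y)$ restricted to this event, and let $\sigma$ be the law of $X$ restricted to its complement. We call $M=(\sigma,\mu,H)$ a *model*. Every such triple with $|\sigma|+|\mu|=1$ can occur, since we may take $L=\infty$ on the part governed by $\sigma$.

Let $P$ and $Q$ be the sub-distributions of $X$ on $\{\delta=1\}$ and of $(L,W)$ on $\{\delta=0\}$. With $K(A,w)=\mu(A\times[0,w])$, we have

$$Q(A\times dw)=K(A,w)\,H(dw),\qquad P(B)=\sigma(B)+\int I(l+y\in B)\,H(y)\,d\mu(l,y). \tag{1}$$

Let $T=X$ if $\delta=1$ and $T=L+W$ if $\delta=0$. Its distribution function $V$ is determined by $(P,Q)$. Since $X\le T$, and $X\le t<T$ means $L\le X\le t<L+W$,

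$$F(t)=V(t)+\int I(l+y\le t)\,\bar H(t-l)\,d\mu(l,y). \tag{2}$$

Two models are *equivalent* if they have the same $(P,Q)$. We call $F$ *identifiable* if every equivalent model has the same $F$. We shall also use a mild condition on the data.

**(A2)** $Q(W\le w)>0$ for every $w>0$.

This is the same as $K(\mathbb R,w)>0$ for every $w>0$. Under (A2), $H$ has the same null sets as the $W$-marginal of $Q$, so equivalent models share $w^*$.

A *grace period* of $M$ is a distribution function $D$ of a law on $[0,w^*)$, positive on $(0,w^*)$, such that $K(A,\cdot)/D$ is non-decreasing on $(0,w^*)$ for every Borel set $A$. This says that, under $\mu$, the residual life $Y$ is the maximum of another residual life and an independent delay with law $D$. We call $M$ *irreducible* if $D\equiv1$ is its only grace period. Before describing the equivalent models we need two lemmas.

**LEMMA 1** *Under (A1) and (A2), $M$ has a grace period $D^*$ with the following property. If $f>0$ on $(0,w^*)$ and $K(A,\cdot)/f$ is non-decreasing for every $A$, then $D^*/f$ is non-decreasing.*

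*Proof* For $0<u<v<w^*$ let

$$\varphi(u,v)=\inf\left\{\log\frac{K(A,v)}{K(A,u)}:K(A,u)>0\right\}.$$

Then $\varphi(u,v')\ge\varphi(u,v)+\varphi(v,v')$ for $u<v<v'$. Let $\psi(u,v)$ be the infimum of $\sum_j\varphi(u_j,u_{j+1})$ over finite partitions of $[u,v]$. Adding a point to a partition cannot increase the sum, so $\psi$ is additive over adjacent intervals. Also

$$0\le\psi(u,v)\le\varphi(u,v)\le\log\{K(\mathbb R,v)/K(\mathbb R,u)\}.$$

Hence $D^*(u)=\exp\{-\lim_{v\uparrow w^*}\psi(u,v)\}$ is positive, non-decreasing and right-continuous, and tends to 1 at $w^*$. It is a grace period because $\psi\le\varphi$.

If $f$ is as stated, then $\log\{f(v)/f(u)\}\le\varphi(u,v)$ for all $u<v$. Summing over a partition and taking the infimum replaces $\varphi(u,v)$ by $\psi(u,v)=\log\{D^*(v)/D^*(u)\}$. ■

Given a finite measure $\mu^*$ on $\mathbb R\times[0,w^*)$ and a finite measure $\nu$ on $(0,w^*)$, write $N(w)=\nu(0,w]$ and

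$$\Lambda\nu(B)=\iint I\{l+\max(y,u)\in B\}\,d\mu^*(l,y)\,d\nu(u).$$

**LEMMA 2** *Let $(\mu,H)$ and $(\mu^*,H^*)$ be related by*

$$K(A,w)=a(w)K^*(A,w),\qquad dH=dH^*/a, \tag{3}$$

*where $a$ is bounded, positive, non-decreasing and right-continuous on $(0,w^*)$. Put $d\nu=H\,da$. Then $aH=H^*+N$ and*

$$\int I(l+y\in B)H(y)\,d\mu=\int I(l+y\in B)H^*(y)\,d\mu^*+\Lambda\nu(B).$$

*Proof* The first identity is integration by parts, as $H$ is continuous and $H(0)=0$. Set $a(0)=a(0+)$ and regard $da$ as a measure on $[0,w^*)$ with mass $a(0)$ at zero. By (3), $\mu$ is the image of $\mu^*\times da$ under $(l,y,u)\mapsto(l,\max(y,u))$. So the left side is the $\mu^*$-integral of

$$I(l+y\in B)H(y)a(y)+\int_{u>y}I(l+u\in B)\,d\nu(u).$$

Now substitute $H(y)a(y)=H^*(y)+\nu(0,y]$. ■

**THEOREM 1** *Let $M$ satisfy (A1) and (A2).*

*(a) Exactly one irreducible model $M^*=(\sigma^*,\mu^*,H^*)$ is equivalent to $M$. Denote its lifetime distribution by $F^*$.*

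*(b) The models equivalent to $M$ correspond one-to-one to the finite measures $\nu$ on $(0,w^*)$ such that*

$$\Lambda\nu\le\sigma^*\quad\text{and}\quad\int_0^{w^*}\frac{dH^*}{H^*+N}=\infty. \tag{4}$$

*The correspondence is*

$$H_\nu(w)=\exp\left\{-\int_w^{w^*}\frac{dH^*}{H^*+N}\right\},\qquad K_\nu=\frac{H^*+N}{H_\nu}\,K^*,\qquad\sigma_\nu=\sigma^*-\Lambda\nu. \tag{5}$$

*Moreover $F_\nu(t)\le F^*(t)$ for all $t$, and $F_\nu\ne F^*$ unless $\nu=0$.*

*(c) $F$ is identifiable if and only if no non-zero finite measure $\nu$ satisfies $\Lambda\nu\le\sigma^*$. In that case $M=M^*$.*

*Proof* (a) Take $a=D^*/\int D^*dH$ and define $K^*$ and $H^*$ by (3). Then $H^*$ is a distribution function as in (A1). The function $K^*(A,w)$ is a measure in $A$, and is bounded, non-decreasing and right-continuous in $w$. It therefore comes from a finite measure $\mu^*$ on $\mathbb R\times[0,w^*)$.

Put $\sigma^*=\sigma+\Lambda\nu$ with $d\nu=H\,da$. By (1) and Lemma 2, the triple $M^*$ gives the same $(P,Q)$ as $M$. Its total mass is one, because (1) gives $|P|+|Q|=|\sigma|+|\mu|$ for any triple. If $D$ is a grace period of $M^*$, Lemma 1 with $f=D^*D$ shows that $1/D$ is non-decreasing. Thus $D\equiv1$, and $M^*$ is irreducible.

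Now let $M'$ be any equivalent model and put $a=K'(\mathbb R,\cdot)/K^*(\mathbb R,\cdot)$. Taking $A=\mathbb R$ in (1) gives $dH'=dH^*/a$. For general $A$, (1) then gives $K'(A,w)=a(w)K^*(A,w)$ for $H^*$-almost every $w$. By right-continuity this holds for every $w\in(0,w^*)$. Lemma 1, applied to $M^*$ with $f=1/a$, shows that $a$ is non-decreasing. It is bounded by its limit $|\mu'|/|\mu^*|$.

If $M'$ is also irreducible, then by symmetry $1/a$ is non-decreasing. So $a$ is constant, and the constant is 1 because $H'$ and $H^*$ are probabilities. By (1), $M'=M^*$.

(b) We have just seen that every equivalent model $M'$ is related to $M^*$ as in Lemma 2. With $d\nu=H'da$, that lemma gives $\sigma'=\sigma^*-\Lambda\nu$ and $dH'/H'=dH^*/(H^*+N)$. Since $\sigma'\ge0$ and $H'(0)=0$, we obtain (4) and (5).

Conversely, let $\nu$ satisfy (4). Then $H_\nu$ is a distribution function as in (A1), and $a=(H^*+N)/H_\nu$ satisfies $dH_\nu=dH^*/a$. Differentiating $aH_\nu=H^*+N$ gives $H_\nu\,da=d\nu$. Hence $a$ is non-decreasing and bounded by $1+|\nu|$, and $\nu$ can be recovered from (5). By Lemma 2, (5) is a model equivalent to $M^*$.

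To compare lifetime distributions, use (2) and the representation of $\mu_\nu$ as an image of $\mu^*\times da$. This gives

$$F^*(t)-F_\nu(t)=\int I(l+y\le t)\,\beta(t-l)\,d\mu^*(l,y),$$

where $\beta=0$ on $[w^*,\infty)$ and, for $0\le w<w^*$,

$$\beta(w)=\bar H^*(w)-a(w)\bar H_\nu(w)=\int_w^{w^*}\left\{1-\frac{a(w)}{a(v)}\right\}dH^*(v)\ge0.$$

If $\nu\ne0$, choose $w_0>0$ with $\nu(w_0,w^*)>0$. Then $\beta>0$ on $[0,w_0]$. Since $\mu^*(Y<w_0)>0$ by (A2), we get $\int(F^*-F_\nu)\,dt>0$.

(c) Suppose $\nu\ne0$ and $\Lambda\nu\le\sigma^*$. For small $u>0$ the restriction of $\nu$ to $[u,w^*)$ is non-zero. It satisfies (4), because $\int_0^u dH^*/H^*=\infty$. The assertion now follows from (b). ■

Thus $F^*$ is always the sharp upper bound for $F$. Any other explanation of the data delays the events of absent subjects. Some of these subjects then return in time to be observed, and the inequality $\Lambda\nu\le\sigma^*$ asks whether the uncensored observations leave room for them. The next proposition gives a condition on the data under which they do not.

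**PROPOSITION 1** *Assume (A1), and suppose that*

$$\inf_{s:\,Q(L\ge s)>0}\ \frac{P[s+u,\infty)}{Q(L\ge s)}=0\qquad\text{for every }u>0. \tag{6}$$

*Then (A2) holds and $F$ is identifiable. Condition (6) holds if, for some finite $\tau$, we have $X\le\tau$ almost surely and $\Pr(\tau-u\le L\le X)>0$ for every $u>0$.*

*Proof* From (1), in any model,

$$H(u)\,\mu(L\ge s,\,Y>u)\le P(s+u,\infty),\qquad\mu(L\ge s)\ge Q(L\ge s). \tag{7}$$

Hence $K([s,\infty),u)\ge Q(L\ge s)-P(s+u,\infty)/H(u)$. By (6) this is positive for some $s$, which proves (A2).

If $\Lambda\nu\le\sigma^*$, then for all $s$ and $0<u<w^*$,

$$P[s+u,\infty)\ge\sigma^*[s+u,\infty)\ge\nu[u,w^*)\,\mu^*(L\ge s)\ge\nu[u,w^*)\,Q(L\ge s).$$

So (6) forces $\nu=0$, and Theorem 1 applies. For the last statement take $s=\tau-v$ with $0<v<\min(u,w^*)$. The numerator in (6) is then zero and the denominator is positive. ■

*Remark 1* If $\tau$ is known, much less than (A1) is needed. Let the reported interval arise from any mechanism, for example as one of several gaps. Suppose only that, given $\delta=0$ and $(X,L)$, the length has the law $H$ conditioned to exceed $Y$, with $H$ as in (A1). Then (2) and the first part of (1) hold with $\mu(dl,dy)=\Pr(\delta=0,L\in dl,Y\in dy)/\bar H(y)$. Suppose also that $X\le\tau$ and $Q(L\ge\tau-u)>0$ for all $u>0$. For $u<w^*$, the law of $W$ given $\delta=0$, $L\ge\tau-u$ and $W>u$ is then $H$ conditioned to exceed $u$. Letting $u\downarrow0$ recovers $H$. Then (1) gives $\mu$ and (2) gives $F$.

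## 3 CONSISTENCY AND RATES OF ESTIMATION

We first show that identifiability alone suffices for consistent estimation. The law of $Z$ is regarded as a probability on the disjoint union of $\mathbb R$ and $\mathbb R\times(0,\infty)$.

**PROPOSITION 2** *Let $M_n$ and $M$ satisfy (A1), let $M$ satisfy (A2), and suppose that the law of $Z$ under $M_n$ converges weakly to its law under $M$. Then the lifetime distributions of the $M_n$ are tight, and each limit point is the lifetime distribution of a model equivalent to $M$.*

*Proof* Let $(X_n,L_n,W_n)$ follow $M_n$, and within this proof let the subscript $n$ refer to $M_n$. Each $X_n$ is observed or lies in the observed interval, so the $X_n$ are tight. For $u>0$ and an interval $J\subset(u,\infty)$, (1) gives

$$H_n(J)\,Q_n(W\le u)\le H_n(J)\,K_n(\mathbb R,u)\le Q_n(W\in J).$$

The $W$-marginal of $Q$ is continuous and satisfies (A2). So the $H_n$ are tight on $[0,\infty)$, and their limit points have no atoms in $(0,\infty)$.

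Put $Y_n=X_n-L_n$ when this is non-negative, and $Y_n=\infty$ otherwise. Every subsequence has a further subsequence along which $(X_n,Y_n,W_n)$ converges in law on $\mathbb R\times[0,\infty]\times[0,\infty)$. In the limit $(X',Y',W')$, the variable $W'$ is independent of $(X',Y')$. For bounded continuous $g$,

$$E\,g(X_n,Y_n,W_n)I(Y_n<W_n)\to E\,g(X',Y',W')I(Y'<W').$$

Indeed, this holds when $g$ vanishes for small $w$, since $\Pr(Y'=W'>0)=0$. It extends to all $g$ because $\Pr(Y_n<W_n\le\eta)\to Q(W\le\eta)$, which tends to zero with $\eta$.

Take $g=f(x-y,w)$ with $f$ continuous of compact support, and then take $g$ depending on $x$ alone. We find that $Q$ is the law of $(X'-Y',W')$ on $\{Y'<W'\}$, and that $P$ is the law of $X'$ on the complement.

It remains to remove a possible atom of $W'$ at zero. Condition $W'$ to be positive, and independently replace $Y'$ by $\infty$ with the probability of that atom. This changes neither $(P,Q)$ nor the law of $X'$. Set $L'=X'-Y'$ if $Y'<\infty$, and $L'=\infty$ otherwise. By (A2), the new law of $W'$ has the same null sets as the $W$-marginal of $Q$. So (A1) holds. ■

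We use the minimum distance method of Wolfowitz (1957). Fix a sequence of models whose data laws are dense, in the Prokhorov metric, among all data laws arising under (A1). Choose the first one whose distance from the empirical law of $Z$ is within $1/n$ of the infimum. Let $\hat F_n$ be its lifetime distribution.

**THEOREM 2** *Assume (A1) and (A2). If $F$ is identifiable, then almost surely $\hat F_n\to F$ weakly, and uniformly if $F$ is continuous. If $F$ is not identifiable, no estimator is consistent under all the equivalent models.*

*Proof* The empirical law converges weakly to the true law almost surely, and hence so does the data law of the chosen model. Proposition 2 gives the first assertion. The second holds because an estimator has the same distribution under equivalent models. ■

This estimator is of theoretical interest only, so we turn to an explicit construction. If $Q$ has a density $q$ and $H$ has hazard rate $\lambda$, then (2) formally reads $F(t)=V(t)+\int q(t-w,w)\,dw/\lambda(w)$. We discretize this formula and bound the hazard from the data.

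For real $t$, $b>0$ and integers $k,m\ge1$, put

$$I_k=(t-(k+1)b,\ t-kb],\qquad B_k=(kb,(k+1)b],\qquad R_k=I_k\times B_k,$$

$$\omega_k=\frac{\bar H(kb)}{H(B_k)},\qquad S=\sum_{k=1}^{m-1}\omega_kQ(R_k),$$

with $\omega_k=0$ if $kb\ge w^*$. Write $Q_s(J)=Q([s,\infty)\times J)$.

**LEMMA 3** *Under (A1),*

$$V(t-b)+S\le F(t+b),\qquad F(t-b)\le V(t)+S+Q(W>mb).$$

*Proof* By (1) and the monotonicity of $K$,

$$\Pr(L\in I_k,\ 0\le Y\le kb<W)\le\omega_kQ(R_k)\le\Pr(L\in I_k,\ 0\le Y\le(k+1)b,\ W>kb).$$

The events on the right are disjoint. On each of them $X\le t+b$ and $T\ge L+W>t-b$. This gives the first inequality.

If $X\le t-b$ and $T>t$, then $\delta=0$ and $L\in I_k$ for some $k\ge1$, with $0\le Y\le kb<W$. For $k<m$ this is one of the events on the left. For $k\ge m$ it implies $W>mb$. This gives the second inequality. ■

**LEMMA 4** *Under (A1), for every $s$ and $w=kb$,*

$$\omega_kQ_s(B_k)\le Q_s(w,\infty)\le\omega_kQ_s(B_k)\left\{1+\frac{P(s+w,\infty)}{Q_s(0,w]}\right\},$$

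*the second inequality being asserted when $Q_s(0,w]>0$.*

*Proof* All three terms vanish if $w\ge w^*$, so let $w<w^*$ and $A=[s,\infty)$. The first inequality says that the $H$-average of the non-decreasing function $K(A,\cdot)$ over $B_k$ is at most its average over $(w,\infty)$.

Let $r=\mu(L\ge s,Y>w)$, and let $\eta$ be the fraction in braces. By (7) and $Q_s(0,w]\le H(w)K(A,w)$, we have $r\le\eta K(A,w)$. Therefore

$$Q_s(w,\infty)\le\bar H(w)\{K(A,w)+r\}\le(1+\eta)\bar H(w)K(A,w)\le(1+\eta)\,\omega_kQ_s(B_k).\qquad■$$

We now define the band. Let $2^j\le n<2^{j+1}$ and $\Gamma_n=\{i2^{-j}:i\in\mathbb Z,\ |i|\le n^2\}$. Below, $s$ and $t$ range over $\Gamma_n$, $b$ over $\Gamma_n\cap(0,1]$, and $k$ and $m$ over $\{1,\dots,n\}$. For $0<\alpha\le1$ put

$$\varepsilon^2=n^{-1}\log(54n^4/\alpha).$$

If $q$ is the probability of an observable event and $q_n$ is its sample frequency, write $q^\pm=(\sqrt{q_n}\pm\varepsilon)_+^2$. Guided by Lemma 4, set

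$$\omega_k^+=\min_s\frac{Q_s^+(kb,\infty)}{Q_s^-(B_k)},\qquad\omega_k^-=\max_s\frac{Q_s^-(kb,\infty)}{Q_s^+(B_k)}\cdot\frac{Q_s^-(0,kb]}{Q_s^-(0,kb]+P^+(s+kb,\infty)}.$$

With $Q_n$ the empirical version of $Q$, let

$$\Sigma^\pm=\sum_{k=1}^{m-1}\omega_k^\pm Q_n(R_k),\qquad S^\pm=\Big(\sqrt{\Sigma^\pm}\pm\varepsilon\max_{k<m}\sqrt{\omega_k^+}\Big)_+^2.$$

We take $S^\pm=0$ if $m=1$. If one of the $\omega_k^+$ involved is infinite, we take $S^+=\infty$ and $S^-=0$. Guided by Lemma 3, set

$$U^+=V^+(t)+S^++Q^+(W>mb),\qquad U^-=V^-(t-b)+S^-,$$

$$F_n^+(x)=\min_{(t,b,m):\ t-b\ge x}U^+,\qquad F_n^-(x)=\max_{(t,b,m):\ t+b\le x}U^-.$$

Both functions are truncated at 1, an empty minimum being 1 and an empty maximum 0. They are non-decreasing and are computed from counts alone. The only quantity to be chosen is $\alpha$, and either function may serve as an estimator of $F$. We have not tried to optimize the constants.

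**THEOREM 3** *Assume (A1).*

*(a) For every $n$, with probability at least $1-\alpha$, we have $F_n^-(x)\le F(x)\le F_n^+(x)$ for all $x$.*

*(b) If $\alpha=n^{-2}$, $F$ is continuous and (6) holds, then $\sup_x|F_n^\pm(x)-F(x)|\to0$ almost surely.*

*Proof* (a) Let $q_n$ be the mean of $n$ i.i.d. variables with values in $[0,1]$ and expectation $q$. Theorem 1 of Hoeffding (1963) bounds the probability of a deviation to $x$ or beyond by $\exp\{-n\,\mathrm{kl}(x,q)\}$, where $\mathrm{kl}$ is the Kullback–Leibler divergence between Bernoulli laws. Since $\mathrm{kl}(x,q)\ge(\sqrt x-\sqrt q)^2$,

$$\Pr(|\sqrt{q_n}-\sqrt q|>\varepsilon)\le2e^{-n\varepsilon^2}. \tag{8}$$

Apply (8) to the eight families

$$Q_s(kb,\infty),\quad Q_s(B_k),\quad Q_s(0,kb],\quad P(s+kb,\infty),\quad Q(R_k),\quad V(t),\quad V(t-b),\quad Q(W>mb).$$

Apply it also to the variables $\sum_{k<m}\omega_kI\{\delta=0,(L,W)\in R_k\}/\max_{k<m}\omega_k$, whenever the denominator is positive. Each of the nine families has at most $3n^4$ members. So with probability at least $1-\alpha$ none of these deviations exceeds $\varepsilon$. Call this event $E_n$.

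On $E_n$, each probability $q$ in the list satisfies

$$q^-\le q\le q^+,\qquad|\sqrt{q^\pm}-\sqrt q|\le2\varepsilon. \tag{9}$$

Lemma 4 gives $\omega_k^-\le\omega_k\le\omega_k^+$, and the ninth family then gives $S^-\le S\le S^+$. By Lemma 3,

$$U^-\le F(t+b),\qquad F(t-b)\le U^+, \tag{10}$$

which proves (a).

(b) By the Borel–Cantelli lemma, $E_n$ holds for all large $n$, almost surely. Fix dyadic rationals $t$ and $b\in(0,1]$, and an $m$ with $(m-1)b<w^*$. Let $w=kb$ with $k<m$, and let $\eta>0$.

Apply (6) with $u=w/4$, and move the resulting point to the left by at most $w/4$. This gives a dyadic $s$ with $Q(L\ge s)>0$ and $P(s+w/2,\infty)\le\eta\,Q(L\ge s)$. By (1) and (7),

$$Q_s(0,w]\ge H(w/2,w]\,\{1-\eta/H(w/2)\}\,Q(L\ge s).$$

So the fraction in Lemma 4 can be made arbitrarily small, with $Q_s(B_k)>0$. By (9), $\omega_k^\pm\to\omega_k$. Hence $S^\pm\to S$, and

$$U^+-U^-\to V(t)-V(t-b)+Q(W>mb).$$

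Choose $m$ to make the last term small, and let $[t-b,t+b]$ shrink to $x$ from the right or from the left. Then (10) shows that $F_n^\pm(x)\to F(x)$. Monotonicity and the continuity of $F$ make the convergence uniform. ■

The speed of convergence depends on how often late gaps occur, since these reveal $H$. For $\gamma\ge1$ and $0<c<1$, let $\mathcal C(\gamma,c)$ be the class of models that satisfy (A1) and the following conditions.

(i) $F$ and the $L$-marginal of $\mu$ have densities bounded by $1/c$.

(ii) $H$ has a density $h\le1/c$, and $h/\bar H\ge c$ on $(0,w^*)$.

(iii) For some $\tau\le1/c$, we have $0\le X\le\tau$ and $\mu(L\ge\tau-u)\ge cu^\gamma$ for $0<u\le1$.

No joint density is required. If $(X,L)$ does have a continuous density on $[0,\tau]^2$ that is positive at $(\tau,\tau)$, then (i) and (iii) hold with $\gamma=2$ and some $c$. Condition (ii) covers uniform and exponential lengths. Note that the band uses none of $\gamma$, $c$ and $\tau$.

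**THEOREM 4** *Let $r_n=n^{-1/\max(3,\gamma+1)}$.*

*(a) If $\alpha=n^{-2}$, there is a constant $C=C(\gamma,c)$ such that, for $n\ge2$,*

$$\sup_{\mathcal C(\gamma,c)}E\sup_x|F_n^\pm(x)-F(x)|\le Cr_n\log n.$$

*(b) If $c\le1/(4\gamma)$, there is $c'>0$ such that, for all large $n$, every estimator $\theta_n$ satisfies*

$$\sup_{\mathcal C(\gamma,c)}E\,|\theta_n-F(1/2)|\ge c'r_n.$$

*Proof of (a)* The classes increase with $\gamma$, so we may assume $\gamma\ge2$. We may also take $n$ large and work on $E_n$, whose complement has probability at most $n^{-2}$. Constants $C$ depend only on $\gamma$ and $c$.

Choose $b\in\Gamma_n$ between $r_n\log n$ and $2r_n\log n$. Then

$$\varepsilon\le Cb^{(\gamma+1)/2}/\log n. \tag{11}$$

Let $m$ be the least integer with $\bar H(mb)\le b$. Condition (ii) gives

$$\bar H(w)\le e^{-cw},\qquad H(w,w+u]\ge\tfrac12cu\,\bar H(w)\quad(0<u\le1). \tag{12}$$

Hence $m\le n$ and $\omega_k\le C/b$. For $k<m$ put

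$$v_k=\min(kb,1),\qquad p_k=b\,v_k^\gamma\,\bar H(kb),\qquad e_k=\varepsilon/\sqrt{p_k}.$$

If $kb\le c/2$, then $\bar H(kb)\ge1/2$ and $v_k\ge b$. Otherwise $v_k\ge c/2$ and $\bar H(kb)>b$. In both cases $p_k\ge b^{\gamma+1}/C$, so that $e_k\le C/\log n$.

CLAIM 1 $\ \omega_k^+-\omega_k^-\le Ce_k\omega_k$ *for $k<m$.*

Choose $s\in\Gamma_n$ in $[\tau-v_k/2,\ \tau-v_k/4]$. Then $\pi=\mu(L\ge s)\ge c(v_k/4)^\gamma$. On $\{L\ge s\}$ we have $Y\le v_k/2$, so $Q_s(J)=\pi H(J)$ for every $J\subset(v_k/2,\infty)$. In particular $Q_s(kb,\infty)/Q_s(B_k)=\omega_k$. Also $P(s+kb,\infty)=0$.

By (12), each of $Q_s(kb,\infty)$, $Q_s(B_k)$ and $Q_s(0,kb]$ is at least $p_k/C$. For the last of these, use the subinterval $(kb-b/2,kb]$. By (9), all three are estimated with relative error at most $Ce_k$, while $P^+(s+kb,\infty)\le4e_k^2p_k$. Using this $s$ in the definitions of $\omega_k^\pm$ proves the claim.

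CLAIM 2 $\ U^+-U^-\le Cb$ *for every $t\in\Gamma_n$.*

We have $Q_n(R_k)\le2Q(R_k)+2\varepsilon^2$. By (1) and (i), $\omega_kQ(R_k)\le b\bar H(kb)/c$. By (11), $\omega_k\varepsilon^2\le Cb^2\le Cb\bar H(kb)$. Claim 1, (12) and (11) now give

$$\Sigma^+-\Sigma^-\le C\sum_{k<m}e_k\,b\,\bar H(kb)\le C\varepsilon b^{1/2}\sum_{k\ge1}v_k^{-\gamma/2}e^{-ckb/2}\le C\varepsilon\,b^{(1-\gamma)/2}\log n\le Cb.$$

Moreover $\varepsilon\max_{k<m}\sqrt{\omega_k^+}\le C\varepsilon b^{-1/2}\le Cb$. Since $S^-\le S\le1$, the sums $\Sigma^\pm$ are bounded, and it follows that $S^+-S^-\le Cb$.

Finally, $T$ equals $X$ or $L+W$, so $V(t)-V(t-b)\le2b/c$. Also $Q(W>mb)\le b$. Together with (9) and (11), these bounds prove the claim.

For $x\in[0,\tau]$, take the first $t\in\Gamma_n$ with $t-b\ge x$. By Claim 2, (10) and (i),

$$F(x)\le F_n^+(x)\le U^-+Cb\le F(t+b)+Cb\le F(x)+Cb.$$

The last $t$ with $t+b\le x$ deals with $F_n^-(x)$ in the same way. Monotonicity extends both bounds to all $x$.

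*Proof of (b)* Put $b=r_n/8$. We construct two models $M_0$ and $M_1$ in the class whose data laws are at chi-square distance $O(1/n)$, and whose values of $F(1/2)$ differ by at least a constant times $b$. The laws of the samples are then at chi-square distance at most some constant $\beta$. Every test between them has error probability at least $e^{-\beta}/4$ under one of the two (Tsybakov, 2009, Theorem 2.2), and the result follows. In both constructions $\tau=1$, and $H$ denotes the standard exponential law.

First let $\gamma\le2$. In both models $W$ has law $H$. Let $\sigma_0$ have density $1/4$ on $(0,1)$. Under $\mu_0$, let $(L,X)$ have density 1 on $\{0<l<x<1\}$, together with mass $1/4$ spread uniformly on the diagonal of the unit square.

Let $z=1$ on $(\frac12-b,\frac12)$, $z=-1$ on $(\frac12,\frac12+b)$, and $z=0$ elsewhere. Obtain $\mu_1$ by adding $\frac12I(0<l<\frac14)z(x)$ to the density of $(L,X)$. This adds

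$$p(x)=\tfrac12z(x)\int_0^{1/4}H(x-l)\,dl$$

to the density of the second term of $P$ in (1). We have $|p|\le1/8$ and $\kappa=\int p=O(b^2)$. Give $\sigma_1$ the density $1/4-p+\kappa$ on $(0,1)$. For large $n$ both models lie in $\mathcal C(1,1/4)$.

The densities of $P_0$ and $P_1$ differ by $\kappa$, and that of $P_0$ is at least $1/4$. The density of $Q_0$ is at least $e^{-w}/4$ for $0<l<1$. That of $Q_1$ differs from it by at most $be^{-w}/2$, and only where $|l+w-\frac12|<b$. The chi-square distance is therefore $O(b^3)$. On the other hand,

$$F_1(\tfrac12)-F_0(\tfrac12)=\tfrac12\int_{1/2-b}^{1/2}\int_0^{1/4}\bar H(x-l)\,dl\,dx+\frac\kappa2\ge\frac{b}{8\sqrt e}-O(b^2).$$

Now let $\gamma>2$. Under $\mu_0$ let $Y=0$, and let $L$ have density $g(l)=\frac14(1-l)^{\gamma-1}$ on $(0,1)$. Let $\sigma_0$ spread the remaining mass uniformly on $(0,1)$, and let $H_0=H$.

We insert a short grace period for all but the latest onsets. Let $a=\{1+H(b)\}/2$ on $(0,b)$ and $a=1+H(b)$ on $[b,\infty)$. Then $dH_1=dH/a$ is a probability, with density at most 2 and hazard rate at least 1. Put $K_1=aK_0$ for onsets below $1-b$, and $K_1=K_0$ for the other onsets, so that still $X\le1$. Obtain $\sigma_1$ from $\sigma_0$ by subtracting the density $H(b)g(x-b)$ on $(b,1)$.

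By (1), $P_1=P_0$, and $Q_1=Q_0$ on $\{l<1-b\}$. On $\{l\ge1-b\}$ we have $Q_i(dl,dw)=g(l)\,dl\,H_i(dw)$ for $i=0,1$. So $M_1$ has total mass one, and both models lie in $\mathcal C(\gamma,1/(4\gamma))$. Their chi-square distance is

$$\int_{1-b}^1g(l)\,dl\int(1/a-1)^2\,dH=O(b^{\gamma+1}).$$

The two models have the same $V(1/2)$. The function $\bar H-a\bar H_1$ equals $\bar H(b)/2$ on $(0,b)$ and vanishes afterwards. So (2) gives

$$F_0(\tfrac12)-F_1(\tfrac12)=\tfrac12\bar H(b)\int_{1/2-b}^{1/2}g(l)\,dl,$$

which is at least a constant times $b$. ■

For $\gamma\le2$, then, an arbitrary dependence and an unknown $H$ together lead to the cube-root rate familiar from current status data, up to a logarithm. For $\gamma>2$ the scarcity of late gaps determines the rate.

## 4 ILLUSTRATIVE EXAMPLES

Our first example shows that the SCE cannot replace the estimators of Section 3. Let $X$ be uniform on $(0,1)$, let $Y$ and $W$ be standard exponential, all three independent, and put $L=X-Y$. One may think of warning signs that send the subject away some time before the event. Half of the observations are censored on average. Since $\mu(L\ge1-u)=\int_0^u(1-e^{-v})\,dv\ge u^2/4$, the model lies in $\mathcal C(2,1/4)$. Hence $F_n^\pm$ have uniform error of order at most $n^{-1/3}\log n$.

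If an SCE converged uniformly to $F$, its defining equation would give in the limit

$$F(t)=P(-\infty,t]+\int\frac{F\{(l,l+w)\cap(-\infty,t]\}}{F\{(l,l+w)\}}\,dQ(l,w).$$

The passage to the limit is valid because the ratios are bounded by 1 and the denominator is positive $Q$-almost everywhere. But given the censoring interval, $X$ has a strictly decreasing density, proportional to $e^{-x}$, on the part of that interval inside $(0,1)$. The right side uses the uniform density instead, and so is strictly less than $F(t)$ for $0<t<1$. Thus every SCE is inconsistent here.

Next we consider designs like the main simulation of Jammalamadaka and Mangalam (2003), where $X$, $L$ and $W$ are mutually independent. We ask whether $F$ can be recovered without knowing that $X$ and $L$ are independent.

**PROPOSITION 3** *Let $X$, $L$ and $W$ be mutually independent, and let (A1) hold with $w^*=\infty$. Suppose $X$ and $L$ take values in $(0,\infty)$ and have positive densities there, the density $f$ of $X$ being continuous. Then $F$ is identifiable among all models satisfying (A1) if and only if*

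$$\liminf_{x\to\infty}\frac{f(x)}{F(x)-F(x-w)}=0\qquad\text{for every }w>0. \tag{13}$$

*Proof* Let $G$ be the law of $L$. Then $K(A,w)=\int_A\{F(l+w)-F(l)\}\,dG(l)$, so (A2) holds. The logarithmic derivative of the integrand with respect to $w$ is

$$\rho(l,w)=\frac{f(l+w)}{F(l+w)-F(l)}.$$

Suppose (13) fails at $w_0$. Since $f$ is continuous and positive, there is $\eta>0$ with $\rho(l,w)\ge\eta$ for all $l>0$ and $w\in[w_0/2,w_0]$. The distribution function $D$ whose logarithm has slope $\eta$ on this interval, and is constant on each side of it in $[0,\infty)$, is a grace period. So $M\ne M^*$, and $F$ is not identifiable.

Suppose (13) holds, and let $D$ be a grace period. Shrinking $A$ to a point shows that $\{F(l+\cdot)-F(l)\}/D$ is non-decreasing for every $l>0$. Hence $\log D$ is locally Lipschitz on $(0,\infty)$, with derivative between $0$ and $\inf_l\rho(l,w)=0$. Thus $D\equiv1$ and $M=M^*$. If $\Lambda\nu\le\sigma$, then keeping only the part of $\Lambda\nu$ with $Y\ge u$ gives

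$$\nu(0,u]\,G(x-u)\le\bar G(x)\qquad\text{for almost all }x>0.$$

Letting $x\to\infty$ gives $\nu=0$, and Theorem 1 applies. ■

Condition (13) holds for Gompertz lifetimes and for Weibull lifetimes with shape greater than 1. It fails for exponential, gamma and lognormal lifetimes. In the exponential case the whole residual life is a grace period, by lack of memory. The irreducible model then places every censored value at the start of its gap, and $F^*$ is the analogue of Peterson's upper bound. So (A1) and (A2) alone do not ensure identifiability.

Finally, this obstacle can be removed by design. Suppose follow-up stops at age $\tau$, and that a subject who left while alive and is still absent at $\tau$ has the gap recorded when it ends. The data are then a middle-censored sample of $\min(X,\tau)$. If (A1) holds and living subjects can leave at ages arbitrarily close to $\tau$, Proposition 1 applies. Hence $F$ is identifiable below $\tau$, for every lifetime distribution and every form of dependence between the lifetime and the onset.
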